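\documentclass[11pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[text={425pt,650pt},centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Convergence of Newton's Method for Viscous HJ Equations]
{A Short Convergence Proof for Newton's Method for Viscous Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gomes, Guo, Kim, Tran, and Zhang proved that Newton's method for
\(u_t+H(x,Du)=\Delta u\) on \(\R^n\times(0,T)\) converges uniformly at the rate
\(2^{-k}\) from every sufficiently regular guess with the correct initial data.
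Here \(H\) is smooth and possibly nonconvex, and \(D_pH\) is bounded.
We give a simpler proof. The rescaled errors are the components of one
vector-valued function, and a single application of the maximum principle to its
squared length yields the theorem, with an explicit constant independent of the
dimension. We also give a short proof of their convergence criterion for a
Nash--Moser variant, which concerns sufficiently smooth data with a small initial
residual. This proof removes their lower bound on the viscosity.
\end{abstract}

\maketitle

\section{Introduction}

Newton's method replaces a viscous Hamilton--Jacobi equation by a sequence of
linear parabolic equations. For Hamiltonians coming from optimal control it is
Howard's policy iteration \cite{Howard,PB}, and convexity makes the iterates
monotone. For nonconvex Hamiltonians monotonicity is lost, and convergence from a
distant initial guess has to come from the diffusion.

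Fix \(T>0\) and \(\alpha\in(0,1)\), and write
\[
    Q_T:=\R^n\times(0,T),
    \qquad
    X_T:=C_b^{2+\alpha,1+\alpha/2}(\overline Q_T).
\]
Let \(u\in X_T\) solve
\begin{equation}\label{eq:HJ}
\begin{cases}
    u_t+H(x,Du)=\Delta u \qquad&\text{in }Q_T,\\
    u(x,0)=g(x) \qquad&\text{on }\R^n,
\end{cases}
\end{equation}
and let \(u^k\) be the Newton iterates started from any \(u^0\in X_T\) with
\(u^0(\cdot,0)=g\). The main theorem of Gomes--Guo--Kim--Tran--Zhang
\cite[Theorem 3.1]{GGKTZ} concerns a smooth Hamiltonian, truncated so that
\(L:=\|D_pH\|_{L^\infty}\) is finite. It states that
\begin{equation}\label{eq:main}
    \|u^k-u\|_{L^\infty(\overline Q_T)}
    \le C(T,L)\,\|Du^0-Du\|_{L^\infty(\overline Q_T)}\,2^{-k},
    \qquad k\ge1.
\end{equation}
Our purpose is to give a simpler proof of this estimate.

Bounds of this kind are usually proved by constructing a quantity that contracts
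at each step. The proof in \cite{GGKTZ}, like that of Guo--Tran--Zhang \cite{GTZ}
for a discrete scheme, solves for every \(k\) an auxiliary heat equation whose
source is a weighted square of the gradient error. Comparison arguments show that
these potentials are nonnegative, that they decay geometrically, and that they
dominate the squared errors. Kerimkulov--\v{S}i\v{s}ka--Szpruch \cite{KSS} and
Taguchi--Tsuchiya \cite{TT} use weighted norms for backward stochastic
differential equations. For entropy-regularized control, Ma--Wang--Zhang
\cite{MWZ} contract the gradient error on short time intervals by means of a
representation formula for the gradient. Volterra inequalities for the error lead
to factorial rates in related settings \cite{JW,JWYZZ}.

We look at all the iterates at once. The vector
\[
    V:=\bigl(2(u^1-u),\,4(u^2-u),\,\dots,\,2^N(u^N-u)\bigr)
\]
satisfies \(|V_t-\Delta V|\le5L(|DV|+|Du^0-Du|)\), whatever the value of \(N\).
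The maximum principle for \(|V|^2\) then bounds \(V\), and the last component
gives \eqref{eq:main} with
\[
    C(T,L)=\sqrt{2T}\,e^{25L^2T/2};
\]
see Theorem~\ref{thm:global}. The proof involves no auxiliary equation, heat
kernel, gradient estimate, or induction on \(k\).

The ingredients have precedents. The elementary error inequality
\eqref{eq:error-bound} and the use of the negative gradient term in
\((\partial_t-\Delta)v^2\) are as in \cite{GGKTZ,GTZ}. Maximum principles for the
Euclidean length of a solution of a system coupled in its first-order terms are
classical; see Zhou \cite{Zhou} and the work of Hile and Protter discussed there.
The closest argument known to us is due to Yao--Zhang--Yang--Zhu
\cite[proof of Theorem E.3]{YZYZ}. For a stationary control problem with a large
discount, they add one-step inequalities with geometric weights, so that the
intermediate gradient terms cancel, and apply the Alexandrov--Bakelman--Pucci
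estimate. Our \(|V|^2\) is a weighted sum of the same type. Forming the vector
before squaring dispenses with the one-step inequalities for the squares, and
with the matching of their constants to the weights.

We also treat the two other convergence theorems of \cite{GGKTZ} for viscous
Hamilton--Jacobi equations. Local quadratic convergence
(Theorem~\ref{thm:local}) is included for completeness, with the usual proof. For
the Nash--Moser scheme with viscosity \(\ep\) and initial smoothing parameter
\(\theta_0\), the criterion \cite[Theorem 6.1]{GGKTZ} requires smooth data, a
small initial residual, and \(\ep\ge\theta_0^{-\mu}\) for some \(\mu<1\). The last
condition pays for heat-kernel estimates in H\"older norms. We observe that the
error made in smoothing the iterate obeys the same bounds as the Newton
correction. Estimates of integer order then suffice, and the criterion holds for
all \(0<\ep\le1\) (Theorem~\ref{thm:NM}).

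Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:convergence} proves
\eqref{eq:main} and the local quadratic estimate. Section~\ref{sec:NM}, which is
independent of Section~\ref{sec:convergence}, treats the Nash--Moser scheme.

\section{Setting and the Newton Iteration}\label{sec:setting}

\subsection{Notation and linear equations}

Vectors and matrices carry the Euclidean norm, and \(D\) acts in \(x\) only. Thus
\(|DV|^2=\sum_k|DV_k|^2\) for \(V=(V_1,\dots,V_N)\). The space
\(Y_T:=C_b^{\alpha,\alpha/2}(\overline Q_T)\) is a Banach algebra, and
\(\|Dw\|_{Y_T}\le C\|w\|_{X_T}\). We recall two classical facts, in which
\(\ep>0\).

\smallskip
\noindent\emph{Maximum principle.} If \(b\) is bounded and \(z\in X_T\) satisfies
\(z_t+b\cdot Dz-\ep\Delta z\le0\) for \(0<t\le T\) and \(z(\cdot,0)\le0\), then
\(z\le0\). Indeed, for \(\delta>0\) and \(\kappa>\|b\|_{L^\infty}+n\ep\), the
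function \(z-\delta(\sqrt{1+|x|^2}+\kappa t)\) is a strict subsolution and attains
its maximum, necessarily at \(t=0\). Now let \(\delta\to0\).

\smallskip
\noindent\emph{Schauder theorem} \cite[Chapter IV, Theorem 5.1]{LSU}. If
\(b,f\in Y_T\) and \(h_0\in C_b^{2+\alpha}(\R^n)\), then
\begin{equation}\label{eq:linear}
    h_t+b\cdot Dh-\ep\Delta h=f\quad\text{in }Q_T,
    \qquad h(\cdot,0)=h_0,
\end{equation}
has a unique solution in \(X_T\), and
\(\|h\|_{X_T}\le C(\|f\|_{Y_T}+\|h_0\|_{C^{2+\alpha}})\). The constant depends
only on \(n,\alpha,T,\ep\), and a bound for \(\|b\|_{Y_T}\).

\smallskip
The proof of \eqref{eq:main} uses only the first fact, with \(b=0\).

\subsection{Assumptions}

In this section and the next, \(u\in X_T\) is a solution of \eqref{eq:HJ}.

\begin{ass}\label{A1}
\(H\) is continuously differentiable in \(p\), and
\(L:=\sup_{\R^n\times\R^n}|D_pH|<\infty\).
\end{ass}

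\begin{ass}\label{A2}
\(H\) is \(C^3\), and for every \(R>0\) the functions \(H\), \(D_pH\),
\(D^2_{pp}H\) and their first derivatives are bounded on \(\R^n\times B(0,R)\).
\end{ass}

\begin{rem}
In \cite{GGKTZ}, the Hamiltonian is first cut off outside a ball containing the
range of \(Du\), and the iteration is defined with the truncated Hamiltonian. The
latter satisfies Assumptions~\ref{A1}--\ref{A2}, and \(u\) still solves
\eqref{eq:HJ}. Hence Theorems~\ref{thm:global} and~\ref{thm:local} below contain
\cite[Theorems 3.1 and 3.2]{GGKTZ}.
\end{rem}

\subsection{Newton's method}

\begin{defn}
A Newton sequence is a sequence \(\{u^k\}_{k\ge0}\subset X_T\) such that
\(u^k(\cdot,0)=g\) for all \(k\ge0\) and, for \(k\ge1\),
\begin{equation}\label{eq:newton}
    u^k_t+H(x,Du^{k-1})+D_pH(x,Du^{k-1})\cdot(Du^k-Du^{k-1})=\Delta u^k
    \quad\text{in }Q_T.
\end{equation}
\end{defn}

Under Assumption~\ref{A2}, the Schauder theorem shows that each \(u^0\in X_T\)
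with \(u^0(\cdot,0)=g\) starts exactly one Newton sequence.

\section{Convergence of the Newton Iteration}\label{sec:convergence}

Write \(v^k:=u^k-u\). The difference of \eqref{eq:newton} and \eqref{eq:HJ} is
\begin{equation}\label{eq:error}
    v^k_t-\Delta v^k
    =H(x,Du)-H(x,Du^{k-1})-D_pH(x,Du^{k-1})\cdot(Dv^k-Dv^{k-1}).
\end{equation}

\subsection{Global \texorpdfstring{\(L^\infty\)}{L-infinity} convergence}

\begin{thm}[Global convergence]\label{thm:global}
Under Assumption~\ref{A1}, every Newton sequence satisfies
\[
    \|u^k-u\|_{L^\infty(\overline Q_T)}
    \le\sqrt{2T}\,e^{25L^2T/2}\,\|Du^0-Du\|_{L^\infty(\overline Q_T)}\,2^{-k},
    \qquad k\ge1.
\]
\end{thm}

\begin{proof}
Since \(H\) is \(L\)-Lipschitz in \(p\), \eqref{eq:error} gives
\begin{equation}\label{eq:error-bound}
    |v^k_t-\Delta v^k|\le L|Dv^k|+2L|Dv^{k-1}|,
    \qquad k\ge1.
\end{equation}
Fix \(N\ge1\), and set \(V:=(2^kv^k)_{k=1}^N\) and
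\(M:=\|Dv^0\|_{L^\infty(\overline Q_T)}\). Multiply \eqref{eq:error-bound} by
\(2^k\) and use the triangle inequality in \(\R^N\):
\begin{equation}\label{eq:system}
    |V_t-\Delta V|\le L|DV|+4L\bigl(M+|DV|\bigr)\le5L\bigl(|DV|+M\bigr).
\end{equation}
Since \(10L|V|r\le\frac{25}{2}L^2|V|^2+2r^2\) for \(r=|DV|\) and for \(r=M\),
\begin{equation}\label{eq:square}
    (\partial_t-\Delta)|V|^2
    =2V\cdot(V_t-\Delta V)-2|DV|^2
    \le25L^2|V|^2+2M^2.
\end{equation}
Thus \(e^{-25L^2t}|V|^2-2M^2t\) is a subsolution of the heat equation. It lies in
\(X_T\) and vanishes at \(t=0\), so it is nonpositive by the maximum principle.
Hence
\[
    4^N|v^N|^2\le|V|^2\le2Te^{25L^2T}M^2.\qedhere
\]
\end{proof}

\begin{rem}[Factorial rate]
With weights \(q^k\), \(q>0\), in place of \(2^k\), the constant \(5L\) becomes
\((1+2q)L\), and the proof gives
\(|v^k|\le\sqrt{2T}\,e^{(1+4q^2)L^2T}Mq^{-k}\). For \(L>0\), the choice
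\(q^2=k/(8L^2T)\) yields
\[
    \|u^k-u\|_{L^\infty(\overline Q_T)}
    \le\sqrt{2T}\,e^{L^2T}\Bigl(\frac{8eL^2T}{k}\Bigr)^{k/2}
    \|Du^0-Du\|_{L^\infty(\overline Q_T)}.
\]
No bound on \(D^2_{pp}H\) enters here. Such a bound is used for the doubly
exponential rate in \cite{MWZ}.
\end{rem}

\subsection{Local quadratic convergence}

The next result is \cite[Theorem 3.2]{GGKTZ}. Its proof there is the standard one
for Newton's method, and we only condense it.

\begin{thm}[Local quadratic convergence]\label{thm:local}
Under Assumption~\ref{A2}, there is \(C_*>0\) with the following property. If a
Newton sequence satisfies
\(\delta:=\|u^0-u\|_{X_T}\le\delta_0:=\min\{1,(2C_*)^{-1}\}\), then for all
\(k\ge0\),
\[
    \|u^{k+1}-u\|_{X_T}\le C_*\|u^k-u\|_{X_T}^2,
    \qquad
    \|u^k-u\|_{X_T}\le C_*^{-1}(C_*\delta)^{2^k}.
\]
\end{thm}

\begin{proof}
Let \(E_k:=\|v^k\|_{X_T}\). By \eqref{eq:error} and Taylor's formula,
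\(v^{k+1}\) solves \eqref{eq:linear} with \(\ep=1\), \(h_0=0\), and
\[
    b=D_pH(x,Du^k),
    \qquad
    f=\int_0^1(1-s)D^2_{pp}H(x,Du^k-sDv^k)[Dv^k,Dv^k]\,ds.
\]
If \(E_k\le1\), then Assumption~\ref{A2} gives \(\|b\|_{Y_T}\le C\) and
\(\|f\|_{Y_T}\le CE_k^2\), where \(C\) depends only on \(n,\alpha,T,H\), and
\(\|u\|_{X_T}\). The Schauder theorem yields \(E_{k+1}\le C_*E_k^2\). In
particular, \(E_k\le\delta_0\) implies \(E_{k+1}\le\delta_0\). Therefore
\(C_*E_{k+1}\le(C_*E_k)^2\) for all \(k\), which gives both claims.
\end{proof}

\section{The Small-Viscosity Nash--Moser Iteration}\label{sec:NM}

We now consider, for \(0<\ep\le1\), the problem
\begin{equation}\label{eq:HJ-eps}
    u_t+H(x,Du)=\ep\Delta u\quad\text{in }Q_T,
    \qquad u(\cdot,0)=g.
\end{equation}
Assumption~\ref{A1} is dropped, and no solution is given in advance. As in
\cite{GGKTZ}, we follow Moser's method \cite{Moser} of playing a decaying low
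norm against a growing high norm. All quantitative estimates use the norms
\[
    |w|_s:=\max_{|\beta|\le s}\ \sup_{\overline Q_T}|D^\beta w|,
    \qquad s=0,1,2,\dots.
\]

\subsection{The iteration and convergence criterion}

Fix \(\rho\in C_c^\infty(\R^n)\) with integral one and with vanishing moments of
orders one and two. For \(\theta\ge1\), let \(S_\theta\) be convolution in \(x\)
with \(\theta^n\rho(\theta x)\). Regard \(g\) as a function on
\(\overline Q_T\). Given \(u^k\) and \(\theta_k\), set
\begin{gather*}
    R_k:=u^k_t+H(x,Du^k)-\ep\Delta u^k,\\
    \widetilde u^k:=g+S_{\theta_k}(u^k-g),
    \qquad
    b^k:=D_pH(x,D\widetilde u^k).
\end{gather*}
The scheme of \cite{GGKTZ} is \(u^{k+1}:=u^k+h^k\), where
\begin{equation}\label{eq:NM-step}
    h^k_t+b^k\cdot Dh^k-\ep\Delta h^k=-S_{\theta_k}R_k
    \quad\text{in }Q_T,
    \qquad h^k(\cdot,0)=0.
\end{equation}

\begin{thm}[Convergence criterion, uniform in the viscosity]\label{thm:NM}
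Let \(m\ge1\) be an integer, and let \(H\in C_b^{m+5}(\R^n\times B(0,r))\) for
every \(r>0\). Suppose that \(u^0(\cdot,0)=g\) and that \(D^\beta u^0\in X_T\)
for \(|\beta|\le m+2\). There are \(\Theta_*\ge2\) and \(C\), depending only on
\(n,m,T,\rho,H,u^0\), with the following property. If
\[
    0<\ep\le1,\qquad
    \theta_0\ge\Theta_*,\qquad
    \theta_k:=\theta_0^{(5/4)^k},\qquad
    |R_0|_m\le\theta_0^{-3/2},
\]
then the iteration is well defined, and \eqref{eq:HJ-eps} has a bounded classical
solution \(u\) such that
\[
    |R_k|_m\le\theta_k^{-3/2},
    \qquad
    |u^k-u|_{m+1}\le C\theta_k^{-1/2},
    \qquad k\ge0.
\]
\end{thm}

This contains \cite[Theorem 6.1]{GGKTZ}, with exponents \(a=3/2\) and
\(\chi=5/4\) for every \(\mu\in[0,1)\). That theorem assumes \(C_b^{m+6}\)
regularity, vanishing moments through order \(m+3\), and
\(\ep\ge\theta_0^{-\mu}\).

\begin{rem}
Suppose that \(u^0\) has the stated regularity and solves the inviscid equation.
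Then \(R_0=-\ep\Delta u^0\), so Theorem~\ref{thm:NM} applies for all small
\(\ep\). The condition \(\ep\ge\theta_0^{-\mu}\) would force
\(|R_0|_m\le\ep^a\), which fails for small \(\ep\) unless \(\Delta u^0=0\).
\end{rem}

\subsection{Smoothing and linear estimates}

We use the classical inequalities \cite[Appendix A]{Hormander}
\begin{equation}\label{eq:tame}
    |v|_i|w|_j\le C\bigl(|v|_{i+j}|w|_0+|v|_0|w|_{i+j}\bigr),
    \qquad
    |G(x,w)|_s\le C\bigl(1+|w|_s\bigr).
\end{equation}
In the second one, \(|w|_0<r\), \(G\in C_b^s(\R^n\times B(0,r))\), and \(C\)
depends on \(G\) and \(r\). By Leibniz's rule, the first one implies the product
estimate \(|vw|_s\le C(|v|_s|w|_0+|v|_0|w|_s)\). All of these also hold at each
fixed time.

The operators \(S_\theta\) satisfy
\begin{align}
    |S_\theta w|_{s+j}&\le C\theta^j|w|_s,
        && j\ge0,\label{eq:S1}\\
    |w-S_\theta w|_s&\le C\theta^{-j}|w|_{s+j},
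        && 0\le j\le3.\label{eq:S2}
\end{align}
For \eqref{eq:S1}, let up to \(j\) derivatives fall on the kernel. This also gives
\eqref{eq:S2} for \(j=0\). For \(1\le j\le3\), expand
\(D^\beta w(x-y/\theta,t)\) in \(y\) to order \(j-1\) and integrate against
\(\rho(y)\). The nonconstant terms integrate to zero, and the remainder is at most
\(C\theta^{-j}|w|_{s+j}\).

The following standard transport estimate is also used in \cite{GGKTZ}.

\begin{lem}\label{lem:linear}
Let \(s\ge1\). Suppose that \(D^\beta b,D^\beta f\in Y_T\) for \(|\beta|\le s\),
and that \(|b|_1\le B\). Then the solution of \eqref{eq:linear} with \(h_0=0\)
has \(D^\beta h\in X_T\) for \(|\beta|\le s\), and
\[
    |h|_s\le C(n,s,B,T)\bigl(|f|_s+|b|_s|f|_1\bigr).
\]
\end{lem}

\begin{proof}
The Schauder theorem, applied successively to spatial difference quotients, gives
\(D^\beta h\in X_T\) for \(|\beta|\le s\). This function solves \eqref{eq:linear}
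with zero initial data and source
\[
    D^\beta f-\sum_{0\ne\gamma\le\beta}\binom{\beta}{\gamma}
    D^\gamma b\cdot DD^{\beta-\gamma}h.
\]
Estimate the sum by \eqref{eq:tame}, applied to \(Db\) and \(Dh\) at a fixed
time. The maximum principle gives
\[
    |h(\cdot,t)|_s\le T|f|_s
    +C\int_0^t\bigl(B|h(\cdot,\tau)|_s+|b|_s|h(\cdot,\tau)|_1\bigr)\,d\tau.
\]
For \(s=1\), Gronwall's inequality yields \(|h|_1\le C|f|_1\). For general \(s\),
insert this bound and use Gronwall's inequality once more.
\end{proof}

\subsection{Proof of the convergence criterion}

\begin{proof}[Proof of Theorem~\ref{thm:NM}]
If \(D^\beta u^k\in X_T\) for \(|\beta|\le m+2\), then the spatial derivatives of
\(b^k\) and \(S_{\theta_k}R_k\) through order \(m+3\) lie in \(Y_T\). By
Lemma~\ref{lem:linear}, \(u^{k+1}\) exists and has the same regularity as
\(u^k\). So the iteration is well defined.

Below, \(C\) does not depend on \(k\), \(\ep\), or \(\theta_0\ge2\). Since
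\(\theta_{j+1}/\theta_j\ge2^{1/4}\),
\begin{equation}\label{eq:sums}
    \sum_{j\le k}\theta_j^{3/2}\le C\theta_k^{3/2},
    \qquad
    \sum_{j\ge k}\theta_j^{-1/2}\le C\theta_k^{-1/2}.
\end{equation}
We show by induction that, if \(\Theta_*\) is large,
\begin{equation}\label{eq:induction}
    |u^k-u^0|_{m+1}\le1,
    \qquad
    |R_k|_m\le\theta_k^{-3/2},
    \qquad
    |R_k|_{m+2}\le\theta_k^{1/10}.
\end{equation}
This holds for \(k=0\), because \(|R_0|_{m+2}\le C\). Suppose it holds for the
indices \(0,\dots,k\).

\medskip
\noindent{\bf Step 1.} The correction and the smoothing error.

Let \(j\le k\) and \(0\le i\le3\). By \eqref{eq:S1}, \eqref{eq:induction}, and
\eqref{eq:tame},
\begin{equation}\label{eq:coefficients}
    |\widetilde u^j|_{m+1+i}+|b^j|_{m+i}\le C\theta_j^i,
    \qquad
    |S_{\theta_j}R_j|_{m+i}\le C\theta_j^{i-3/2}.
\end{equation}
As \(m\ge1\), the case \(i=0\) controls \(|b^j|_1\) and \(|S_{\theta_j}R_j|_1\).
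Lemma~\ref{lem:linear} therefore gives
\begin{equation}\label{eq:h}
    |h^j|_{m+i}\le C\theta_j^{i-3/2}.
\end{equation}
Summing over \(j\), with \(i=1\) and with \(i=3\), we get
\[
    |u^{k+1}-u^0|_{m+1}\le C\theta_0^{-1/2},
    \qquad
    |u^k-g|_{m+3}\le C\theta_k^{3/2}.
\]
For large \(\Theta_*\), the first bound proves the first part of
\eqref{eq:induction} for \(k+1\). The second bound and \eqref{eq:S2} show that
\(d^k:=u^k-\widetilde u^k=(I-S_{\theta_k})(u^k-g)\) satisfies the same estimate
as \(h^k\):
\begin{equation}\label{eq:d}
    |d^k|_{m+i}\le C\theta_k^{i-3}|u^k-g|_{m+3}\le C\theta_k^{i-3/2},
    \qquad 0\le i\le3.
\end{equation}

\medskip
\noindent{\bf Step 2.} The new residual.

Put \(z_s:=d^k+sh^k\) for \(0\le s\le1\). By \eqref{eq:NM-step},
\(R_{k+1}=(I-S_{\theta_k})R_k+E\), where
\begin{align*}
    E&:=H(x,Du^k+Dh^k)-H(x,Du^k)-D_pH(x,D\widetilde u^k)\cdot Dh^k\\
     &\phantom{:}=\int_0^1\!\!\int_0^1
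       D^2_{pp}H(x,D\widetilde u^k+\tau Dz_s)[Dz_s,Dh^k]\,d\tau\,ds.
\end{align*}
Let \(i\in\{0,2\}\). By \eqref{eq:h} and \eqref{eq:d},
\[
    |Dz_s|_0+|Dh^k|_0\le C\theta_k^{-3/2},
    \qquad
    |Dz_s|_{m+i}+|Dh^k|_{m+i}\le C\theta_k^{i-1/2}.
\]
Together with \eqref{eq:coefficients} and \eqref{eq:tame}, this bounds the
Hessian factor by \(C\) in \(|\cdot|_0\) and by \(C\theta_k^i\) in
\(|\cdot|_{m+i}\). The product estimate now yields
\[
    |E|_{m+i}
    \le C\bigl(\theta_k^i\,\theta_k^{-3}+\theta_k^{i-1/2}\,\theta_k^{-3/2}\bigr)
    \le C\theta_k^{i-2}.
\]
Using \eqref{eq:S2} and \eqref{eq:induction}, we conclude that
\[
    |R_{k+1}|_{m+i}
    \le C\theta_k^{i-2}\bigl(|R_k|_{m+2}+1\bigr)
    \le C\theta_k^{i-19/10}
    \le\theta_k^{i-15/8},
\]
provided that \(\Theta_*^{1/40}\ge C\). The right side is
\(\theta_{k+1}^{-3/2}\) for \(i=0\) and \(\theta_{k+1}^{1/10}\) for \(i=2\). Thus
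\eqref{eq:induction} holds for all \(k\).

\medskip
\noindent{\bf Step 3.} Passage to the limit.

By \eqref{eq:h} with \(i=1\) and \eqref{eq:sums}, the iterates have a limit \(u\)
with \(|u^k-u|_{m+1}\le C\theta_k^{-1/2}\) and \(u(\cdot,0)=g\). Since
\(m+1\ge2\), the functions \(u^k_t=R_k-H(x,Du^k)+\ep\Delta u^k\) converge
uniformly to \(-H(x,Du)+\ep\Delta u\). Hence \(u\) is a bounded classical
solution of \eqref{eq:HJ-eps}.
\end{proof}

\end{document}
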